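# On the Exact Identifiability of Large Tensor Ring Ranks from a Single Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior predictive moments determine the ranks of a probabilistic Tensor Ring, but those moments must be estimated from one finite tensor. We ask how large the ranks can be if they are still to be recovered exactly. For order $M$, side length $N$ and ranks of order $r$, the rank bounds on matrix unfoldings are vacuous beyond $r=N^{M/4}$. We give closed-form estimators that pass this limit at every order $M\ge3$, with unknown priors and noisy entries. Apart from small-order exceptions, they are exact for $r=o(N^{M/3})$ when the noise level is available and for $r=o(N^{3M/10})$ when it is not. Both exponents are optimal for low-degree polynomials. At order three, the threshold $r\asymp N$ is optimal for all estimators. With non-zero prior means, a further estimator is exact for $r=o(N^{\lfloor (M-1)/2\rfloor})$, which for odd $M$ is the whole range in which the model has asymptotically fewer parameters than entries.

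## 1 INTRODUCTION

The Tensor Ring (TR) model represents each entry of an order-$M$ array as the trace of a product of $M$ matrices (Zhao et al., 2016). The sizes of these matrices, the **ranks**, control the capacity of the model and usually have to be supplied before fitting.

Da Silva et al. (2025) proposed to obtain them from prior predictive moments. Suitable moments are monomials in the ranks and hyperparameters, and the hyperparameters cancel from well-chosen ratios. Their identifiability results concern population moments, and in their simulations the estimates spread out as the ranks grow. A rank is an integer, so recovering it requires relative error $o(1/r)$. This leads to our question: *how large can the ranks be while one observed tensor still determines them exactly?*

Linear algebra offers a benchmark. Cutting the ring at bonds $p$ and $q$ gives an unfolding of matrix rank at most $r_pr_q$ (Zhao et al., 2016), and Chen, Lu and Zhang (2022) use such ranks to recover the order of the modes. Every such bound is vacuous once $r\ge N^{M/4}$. The provable decompositions of Chen, Li, Li and Zhang (2022) and Chen, Chen and Zhang (2025) require $r^2\lesssim N$. We know of no exact rank guarantee beyond $N^{M/4}$. The closest result of our kind concerns matrices: the degrees of freedom $d$ of an $N\times N$ Wishart matrix can be determined when $d\ll N$ and not when $d\gg N$ (Eldan, 2011; Bubeck et al., 2016).

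We make four contributions.

1. We show that the accuracy of a TR moment statistic is controlled by counting edges and faces on a surface (Section 2).
2. We prove low-degree lower bounds at $N^{M/3}$ and $N^{3M/10}$, and an unconditional lower bound at order three (Section 3).
3. We give closed-form estimators that attain these exponents for arbitrary prior means, with the exceptions listed in Theorem 4.3 (Section 4.1).
4. We show that non-zero means extend exact recovery to $r=o(N^{\lfloor (M-1)/2\rfloor})$ (Section 4.2).

Several ingredients are borrowed. Moments across a cut reveal bond dimensions in the random tensor networks of Hayden et al. (2016). Averaging over distinct indices is used for matrices by Kong and Valiant (2017) and Chun et al. (2025), and for tensors by Kunisky et al. (2024). Our surfaces are the jackets of coloured tensor models (Gurau, 2017). The low-degree argument starts from an inequality of Rush et al. (2022), which builds on Schramm and Wein (2022).

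## 2 A GENERAL FRAMEWORK FOR EXACT RANK RECOVERY

**Notation.** The order $M\ge3$ is fixed, and $N\to\infty$ through even integers. Modes and bonds are numbered modulo $M$, and bond $p$ joins modes $p$ and $p+1$. The ranks may depend on $N$ and satisfy $r\le r_p\le Cr$. Constants $C$ do not depend on $N$ or $r$.

**Definition 2.1 (The probabilistic TR model).** The rate tensor is
$$\eta_{\mathbf i}=\operatorname{Tr}\big(\Theta^{(1)}_{i_1}\cdots\Theta^{(M)}_{i_M}\big),\qquad \mathbf i\in[N]^M,\quad \Theta^{(p)}_i\in\mathbb R^{r_{p-1}\times r_p}.$$
All core entries are independent. Those of core $p$ are distributed as $\mu_p+\sigma_pz_p$, where $\sigma_p>0$ and $z_p$ has a fixed law with mean 0, variance 1 and all moments finite. The estimator knows none of these quantities. Put $v=\prod_pr_p\sigma_p^2$. Given the cores, the observations $Y_{\mathbf i}$ are independent with means $\eta_{\mathbf i}$. We assume $\|Y_{\mathbf i}-\eta_{\mathbf i}\|_{L^q}\le C_q\sqrt v$ for every finite $q$.

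The noise is **calibrated** if we have a statistic $\hat\phi$ with
$$\hat\phi=N^{-M}\sum_{\mathbf i}\operatorname{Var}(Y_{\mathbf i}\mid\text{cores})+O_P(vN^{-M/2}).$$

Gaussian noise of known variance $O(v)$ is calibrated. So are Poisson observations with fixed non-negative priors, such as Gamma priors, where $\hat\phi$ is the sample mean. We call an estimator **exact** if it equals $r_p+o_P(1)$. Rounding it then returns $r_p$ with probability tending to one.

**Removing the means.** To *difference* a mode, replace each pair of slices $2i-1,2i$ by their difference divided by $\sqrt2$. By multilinearity, this replaces that core by a centred one with the same variance. It preserves the assumptions on the noise and its average conditional variance. Let $\tilde Y$, of side $n=N/2$, be $Y$ differenced in every mode.

### 2.1 Diagram Moments and Their Fluctuations

**Definition 2.2 (Diagrams).** A diagram $\Gamma$ consists of $2k$ vertices and perfect matchings $\pi_1,\dots,\pi_M$ of them. The edges of $\pi_p$ have colour $p$. A *face of type $p$* is a cycle of $\pi_p\cup\pi_{p+1}$, where two parallel edges count as a cycle. Let $f_p$ be the number of these faces. For an edge set $J$, let $f(J)$ be the number of faces containing an edge of $J$.

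A *labelling* gives each edge a label in $[n]$, with distinct labels within each colour. Each vertex $u$ reads a multi-index $\mathbf i(u)$ from its $M$ edges. Define
$$U_\Gamma=\operatorname*{avg}_{\text{labellings}}\ \prod_u\tilde Y_{\mathbf i(u)},\qquad m_\Gamma=v^k\prod_pr_p^{f_p-k}.$$
When $k=1$, we assume calibrated noise and subtract $\hat\phi$ from $U_\Gamma$.

Every edge lies on two faces, and the $M$ faces at a vertex are arranged cyclically. Filling each face of a connected diagram with a disc therefore gives a closed connected surface. Its *dual graph* has the faces as nodes, and $J$ is an edge set in it spanning $f(J)$ nodes.

**Proposition 2.3 (Accuracy of a diagram moment).** For a fixed connected diagram,
$$\frac{U_\Gamma}{m_\Gamma}=1+O_P(\sqrt{w_\Gamma}),\qquad w_\Gamma=\sum_{J\ne\emptyset}N^{-|J|}\,r^{2|J|-2f(J)}.$$
For $k\ge2$ the bound also holds in $L^2$.

*Proof.* Rescale so that all $\sigma_p=1$. Write $\tilde Y=\eta+\xi$, with $\eta$ now the centred ring.

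*Signal.* Fix a labelling. The core matrices $\Theta_e$ selected by the edges are independent. Expanding $\prod_u\eta_{\mathbf i(u)}$ gives a sum over one index for each vertex and bond. An edge contributes a product of two entries, which we write as
$$\Theta_e(x)\Theta_e(y)=\delta_{xy}+Z_e(x,y).$$
Thus $\prod_u\eta_{\mathbf i(u)}=\sum_J\langle H_J,\bigotimes_{e\in J}Z_e\rangle$ for deterministic tensors $H_J$.

The indices of bond $p$ are coupled only along faces of type $p$, so $H_J$ factorizes over faces. A face that avoids $J$ gives the scalar $r_p$. A face with $j\ge1$ edges in $J$ breaks into $j$ paths, each giving an $r_p\times r_p$ identity matrix. Hence $H_\emptyset=m_\Gamma$ and
$$\frac{\|H_J\|_F^2}{m_\Gamma^2}=\prod_{\text{faces meeting }J}r_p^{\,j-2}\asymp r^{2|J|-2f(J)}.\tag{1}$$

Each $Z_e$ is centred. Its covariance operator has norm at most $C$, because $\operatorname{Var}\sum a_{xy}\Theta_e(x)\Theta_e(y)\le C\sum a_{xy}^2$. So the $J$-term has second moment at most $C\|H_J\|_F^2$. The $J$-terms of two labellings are uncorrelated unless they use the same set of (colour, label) pairs on $J$. This happens for a fraction $O(n^{-|J|})$ of pairs of labellings. The averaged $J$-term therefore has second moment at most
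$$Cn^{-|J|}\|H_J\|_F^2.\tag{2}$$

*Noise.* Consider the term $R_B$ in which a non-empty vertex set $B$ carries $\xi$, and let $E_B$ be the set of edges meeting $B$. If $k\ge2$, connectedness ensures that distinct vertices read distinct entries. Write
$$R_B=\operatorname{avg}_\lambda\ g_\lambda\prod_{u\in B}\xi_{\mathbf i(u)},$$
where $\lambda$ labels $E_B$, and $g_\lambda$ averages $\prod_{u\notin B}\eta_{\mathbf i(u)}$ over the extensions of $\lambda$. Given the cores, each summand is correlated with at most $|B|!$ summands. Hölder's inequality gives
$$\mathbb ER_B^2\le Cn^{-|E_B|}v^{|B|}\max_\lambda\|g_\lambda\|_{L^4}^2.$$

We now use hypercontractivity. A polynomial $g$ of bounded degree in independent variables, drawn from finitely many fixed laws with all moments finite, satisfies $\|g\|_{L^4}\le C\|g\|_{L^2}$ (Mossel et al., 2010, Section 3).

Expand $g_\lambda$ as above over edge sets $J'$ disjoint from $E_B$. Each edge between $B$ and its complement carries a single $\Theta_e$, whose covariance is the identity. The coefficient tensor is $H_{J'\cup E_B}$ with the $M$ identity matrices at each vertex of $B$ removed. These have total squared norm $v$ per vertex, so
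$$\mathbb ER_B^2\le C\sum_{J\supseteq E_B}n^{-|J|}\|H_J\|_F^2.\tag{3}$$

This argument also covers $k=|B|=1$. The remaining term for $k=1$ is $n^{-M}\sum\xi_{\mathbf i}^2-\hat\phi=O_P(vN^{-M/2})$, and the full edge set contributes $N^{-M}$ to $w_\Gamma$. Combining (1)–(3) proves the claim. ∎

### 2.2 From Fluctuations to Exactness

Put $c(J)=|J|-f(J)+1$. This is at most the number of independent cycles formed by $J$ in the dual graph. Define the **exponent**
$$\alpha(\Gamma)=\min_{J\ne\emptyset:\ c(J)>0}\frac{|J|}{2c(J)}.$$

**Proposition 2.4 (Principle of exact recovery).** Suppose that $r_p=\prod_jm_{\Gamma_j}^{a_j}$ for finitely many fixed connected diagrams and fixed real numbers $a_j$. If $r=o(N^{\alpha(\Gamma_j)})$ for all $j$, then $\prod_jU_{\Gamma_j}^{a_j}$ is exact.

*Proof.* Every term of $r^2w_{\Gamma_j}=\sum_Jr^{2c(J)}N^{-|J|}$ tends to zero. Hence $U_{\Gamma_j}/m_{\Gamma_j}=1+o_P(1/r)$, and fixed products of powers preserve this accuracy. ∎

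## 3 A CAUTIONARY CASE: CENTRED PRIORS

We first determine how far an estimator can go if it must work for every prior in Definition 2.1.

### 3.1 The Gaussian Ring and Its Cumulants

**Definition 3.1 (The Gaussian ring).** Let $X$ be a ring of ranks $\mathbf r$ with standard Gaussian cores, divided by $(\prod_pr_p)^{1/2}$. Write $\mathsf G(\mathbf r,v,\tau^2)$ for the law of $\sqrt v\,X+\tau G$, where $G$ is an independent standard Gaussian tensor.

For fixed $\tau>0$ we compare two pairs of laws.

- **Known noise:** $P=\mathsf G(\mathbf r,1,\tau^2)$ and $Q=\mathsf G(\mathbf r',1,\tau^2)$, for any $\mathbf r,\mathbf r'\in\{r,r+1\}^M$.
- **Unknown noise:** $P=\mathsf G\big((r,\dots,r),1,\tau^2\big)$ and $Q=\mathsf G\big((r+1,\dots,r+1),\,1+\tfrac1r,\,\tau^2-\tfrac1r\big)$.

**Lemma 3.2 (Cumulant structure).** For either pair, the cumulant tensors of $P$ and $Q$ agree at order two and at all odd orders. Their difference $\Delta_k$ at order $2k\ge4$ satisfies
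$$\|\Delta_k\|_F\le\big(C(2k)^MN^{M/2}\big)^k\,r^{1-2k}.$$
For the unknown-noise pair, the bound for $k=2$ improves by a factor $1/r$.

*Proof.* Odd moments vanish. By Wick's formula, the moment tensor of $\sqrt vX$ of order $2k$ is $\sum_\Gamma m_\Gamma\mathbf 1_\Gamma$, summed over all diagrams on $[2k]$. Here $\mathbf 1_\Gamma$ indicates that multi-indices joined by a colour-$p$ edge agree in mode $p$. Each summand factorizes over connected components, so the cumulant tensor is the sum over connected diagrams. The Gaussian noise affects only the covariance, which is $(1+\tau^2)I$ under both laws.

There are at most $(2k)^{Mk}$ diagrams, and $\|\mathbf 1_\Gamma\|_F=N^{Mk/2}$. The surface of a connected diagram has Euler characteristic $2k-Mk+\sum_pf_p\le2$. Therefore
$$d:=\sum_p(k-f_p)\ge2k-2.$$
Under both laws, $m_\Gamma$ lies between $(1+1/r)^{-d}r^{-d}$ and $(1+1/r)^kr^{-d}$. Its two values thus differ by at most $(2^k+Mk)r^{-d-1}$, which gives the bound.

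For the unknown-noise pair with $k=d=2$, both values equal $r^{-2}$. So only diagrams with $d\ge3$ contribute to $\Delta_2$. ∎

### 3.2 Limits of Rank Identification

**Theorem 3.3 (Low-degree barriers).** Let $\beta=M/3$ for the known-noise pair and $\beta=3M/10$ for the unknown-noise pair. Suppose $D=D(N)\ge1$ and $r/(D^{M+1}N^\beta)\to\infty$. Then, uniformly over polynomials $F$ of degree at most $D$,
$$|\mathbb E_PF-\mathbb E_QF|\le o(1)\sqrt{\min\{\operatorname{Var}_PF,\operatorname{Var}_QF\}}.$$

*Proof.* We first derive the inequality of Rush et al. (2022, Proposition 2.1) in the form we need. Let $\rho(t)=\sum_a\rho_at^a$ be the ratio of the formal moment generating functions of $P$ and $Q$. Then
$$\mathbb E_PF=\sum_a\rho_a\,\mathbb E_Q\partial^aF.$$
For large $r$, both laws contain an independent additive Gaussian component of variance $s^2=\tau^2/2$. Expanding $F-\mathbb E_QF$ in Hermite polynomials of that component and applying Jensen's inequality gives
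$$\operatorname{Var}_QF\ge\sum_{a\ne0}\frac{s^{2|a|}}{a!}(\mathbb E_Q\partial^aF)^2.$$
By Cauchy–Schwarz, $|\mathbb E_PF-\mathbb E_QF|\le\kappa\sqrt{\operatorname{Var}_QF}$, where
$$\kappa^2=\sum_{1\le|a|\le D}a!\,\rho_a^2\,s^{-2|a|}.$$

If $\sum_{|a|=j}\rho_at^a=\langle T,t^{\otimes j}\rangle$ with $j\le D$, then $\sum_{|a|=j}a!\rho_a^2\le j!\|T\|_F^2\le D^j\|T\|_F^2$. Also $\log\rho=\sum_{k\ge2}\langle\Delta_k,t^{\otimes2k}\rangle/(2k)!$, and Frobenius norms multiply under tensor products. Hence
$$\kappa\le\exp\Big(\sum_{2\le k\le D/2}(D/s^2)^k\|\Delta_k\|_F\Big)-1.$$

Put $x=CD^{M+1}N^{M/2}/r^2$ and apply Lemma 3.2. With known noise, the sum is at most $r\sum_{k\ge2}x^k$, and the hypothesis gives $rx^2\to0$. With unknown noise, it is at most $x^2+r\sum_{k\ge3}x^k$, and the hypothesis gives $rx^3\to0$. In both cases $\kappa\to0$. Exchanging $P$ and $Q$ completes the proof. ∎

At order three, the restriction to polynomials can be removed.

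**Theorem 3.4 (Non-identifiability at order three).** Let $M=3$ and $r/N\to\infty$. The known-noise pair satisfies $\operatorname{TV}(P,Q)\to0$. If $\mathbf r\ne\mathbf r'$, no estimator is therefore correct with probability above $\frac12+o(1)$ under both laws.

The proof is in Appendix A. It shows that one extra unit of rank is indistinguishable from a little extra noise, and then that this change in the noise level cannot be detected either.

## 4 FAVOURABLE CASES: EXACT RANKS IN CLOSED FORM

Throughout this section, $h=\lfloor(M-1)/2\rfloor$ and $h'=\lfloor M/2\rfloor$, so that $h+h'=M-1$.

### 4.1 Arbitrary Prior Means

#### 4.1.1 Two Families of Diagrams and Their Moments

For bonds $p\ne q$, the *cycle diagram* $\mathsf C_k(p,q)$ has vertex set $\mathbb Z_{2k}$. Colours $p+1,\dots,q$ match $2j-1$ with $2j$, and the other colours match $2j$ with $2j+1$. We call each of these $2k$ bundles of parallel edges a *strand*, and write $U_k(p,q)$ for the statistic.

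**Lemma 4.1 (Cycle diagrams).** The monomial of $\mathsf C_k(p,q)$ is $v^k(r_pr_q)^{1-k}$. If $p,q$ are at cyclic distance $\ell\le M/2$, then
$$\alpha(\mathsf C_1)\ge\frac M2,\qquad \alpha(\mathsf C_2)\ge\min\Big\{\ell,\frac M3\Big\},\qquad \alpha(\mathsf C_3)\ge\min\Big\{\frac{3\ell}4,\frac{3M}{10}\Big\}.$$

*Proof.* There is one face of each of the types $p$ and $q$, and there are $k$ faces of every other type. This gives the monomial.

In the dual graph, the strands are internally disjoint paths between the two special faces. There are $k$ of length $\ell$ and $k$ of length $M-\ell$. Suppose $J$ contains exactly $t$ whole strands and $c(J)>0$. Then $t\ge2$, $c(J)\le t-1$ and $|J|\ge L_t$, where $L_t$ is the total length of the $t$ shortest strands.

The ratio $L_t/(2t-2)$ decreases for $t\le k$ and is monotone for $k\le t\le2k$. For $k\ge2$ its minimum is therefore $\min\{k\ell/(2k-2),\,kM/(4k-2)\}$. For $k=1$ only $t=2$ occurs. ∎

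Small orders need one more diagram, on the vertex set $\{0,1\}^3$. For $M=3$, let $\mathsf K$ be the cube in which colour $p$ flips coordinate $p$. For $M=4$, let $\mathsf K_p$ be the diagram in which colours $p$ and $p+1$ both flip the first coordinate, and the other two colours flip the second and third.

**Lemma 4.2 (Cube diagrams).** We have
$$m_{\mathsf K}=\frac{v^4}{(r_1r_2r_3)^2},\quad\alpha(\mathsf K)\ge\frac67,\qquad\quad m_{\mathsf K_p}=\frac{v^4\,r_p^2}{(r_1r_2r_3r_4)^2},\quad\alpha(\mathsf K_p)\ge\frac87.$$

*Proof.* There are two faces of each type, except that $\mathsf K_p$ has four of type $p$. This gives the monomials. Both dual graphs are simple and planar, so $c(J)>0$ forces $f:=f(J)\ge3$.

The dual of $\mathsf K$ has six nodes. Hence $|J|\le3f-6\le\frac{12}5(f-1)$, and $c(J)\le\frac7{12}|J|$.

The dual of $\mathsf K_p$ has ten nodes and is bipartite according to the parity of the type. Hence $|J|\le2f-4\le\frac{16}9(f-1)$, and $c(J)\le\frac7{16}|J|$. ∎

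#### 4.1.2 Exact Recovery Analysis

Estimate the scale $v$ by
$$\hat v=\begin{cases}U_1(1,2)&\text{with calibration},\\[2pt] U_2(1,1+h')^2\,/\,U_3(1,1+h')&\text{without calibration, }M\ge4,\\[2pt] \big(U_2(1,2)\,U_2(2,3)\,U_2(3,1)/U_{\mathsf K}\big)^{1/2}&\text{without calibration, }M=3.\end{cases}\tag{4}$$
Estimate the product $r_pr_q$ by $W_{p,q}=\hat v^2/U_2(p,q)$.

To isolate one rank, start at $p_0=p$ and take $2h'+1$ steps around the ring, of lengths $h',h,h',\dots,h'$. Call the bonds visited $p_1,p_2,\dots$. The total length is $h'M$, so the walk ends at $p$. Set
$$\hat r_p=\prod_{j=0}^{2h'}W_{p_j,p_{j+1}}^{(-1)^j/2}\quad(M\ne4),\qquad\quad \hat r_p=\frac{W_{1,3}W_{2,4}\sqrt{U_{\mathsf K_p}}}{\hat v^2}\quad(M=4).\tag{5}$$
If $M=4$ and the ranks are known to be equal, use $\hat r_p=\sqrt{W_{1,3}}$ instead.

**Theorem 4.3 (Closed-form exact estimators).** In the model of Definition 2.1, these estimators are exact whenever $r=o(N^\beta)$, with $\beta$ as follows.

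| Order | With calibration | Without calibration |
|---|---|---|
| $M\ge5$, or $M=4$ with equal ranks | $M/3$ | $3M/10$ |
| $M=3$ | $1$ | $6/7$ |
| $M=4$, general ranks | $8/7$ | $8/7$ |

*Proof.* Replace every statistic by its monomial. Each line of (4) becomes $v$, and $W_{p,q}$ becomes $r_pr_q$. The product in (5) telescopes to $r_p$, because the closed walk has an odd number of steps. The second formula in (5) gives $r_p$ by Lemma 4.2.

It remains to check the exponents required by Proposition 2.4. For $M\ne4$ we have $h\ge M/3$, so every $\mathsf C_2$ used has exponent at least $M/3$. For $M=4$ only distance $2$ is used, and the same holds. For $M\ge4$ we have $h'\ge2M/5$, so the $\mathsf C_3$ in (4) has exponent at least $3M/10$. The exponents of $\mathsf C_1$, $\mathsf K$ and $\mathsf K_p$ are at least $M/2$, $6/7$ and $8/7$. Taking the minimum in each case gives the table. ∎

**Remark 4.4 (Sharpness).** Consider equal ranks $r$ against equal ranks $r+1$. The mean of $U_2(1,1+h')$ differs by a relative amount of order $1/r$ across the known-noise pair. So does the mean of $U_3(1,1+h')$ across the unknown-noise pair. Their relative standard deviations are $o(1/r)$ when $r=o(N^{M/3})$ and, for $M\ge4$, when $r=o(N^{3M/10})$, respectively. Polynomials of degrees four and six thus succeed all the way to the barriers of Theorem 3.3.

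### 4.2 Non-zero Prior Means

The mean of a core is a rank-one matrix, so averaging over a non-centred mode opens the ring into a chain. A cut of the chain crosses one bond instead of two, which makes its moments much larger.

#### 4.2.1 The Opened Ring and Its Moments

Difference $Y$ in modes $1,\dots,M-1$ only. On the vertex set $\mathbb Z_{2k}$, let colours $1,\dots,h$ match $2j-1$ with $2j$, and let colours $h+1,\dots,M-1$ match $2j$ with $2j+1$. Label the edges as before, and give the $2k$ vertices distinct indices in mode $M$. Let $O_k$ be the average, over all these choices, of the product of the $2k$ entries.

The statistic $O_k$ need not have relative error $o_P(1/r)$. However, its leading error is linear in $k$ and can be cancelled.

**Lemma 4.5 (A shared fluctuation).** Suppose that $|\mu_M|/\sigma_M$ is bounded away from zero and $r=o(N^h)$. There is a random variable $\zeta=O_P((Nr)^{-1/2})$ such that, for $k=2,3$,
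$$O_k=(v\mu_M^2/\sigma_M^2)^k\;r_h^{1-k}\,\big(1+k\zeta+o_P(1/r)\big).$$

*Proof.* Rescale so that all $\sigma_p=1$, and expand as in Proposition 2.3. In addition, split each matrix of core $M$ into its mean and its centred part. Signal terms are now indexed by an edge set $J$ and the set $A$ of vertices that take the centred part. The term $J=A=\emptyset$ is the stated monomial.

Each of the $2k$ strands has at least $h$ edges. It has an *inner* edge, of colour $h$ or $h+1$, and an *outer* edge, of colour $1$ or $M-1$; these may coincide. The coefficient tensor factorizes into three kinds of pieces. Their squared norms, relative to the term $J=A=\emptyset$ and up to constants, are as follows.

- The face of type $h$ consists of the inner edges. If $a>0$ of them lie in $J$, it contributes $r^{a-2}$. If $a=0$, it contributes $1$.
- A two-edge face inside a strand contributes $1/r$ if exactly one of its edges lies in $J$, and $1$ otherwise. Let $b$ count the faces of the first kind.
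- Each outer edge carries two indices of bond $M$ or $M-1$, one at each endpoint. If the edge lies in $J$, the piece has order $r^2$ unit entries. Otherwise the two indices coincide. The piece is then a scalar of order $r$ if neither endpoint is in $A$, and has order $r$ unit entries if some endpoint is. So it contributes $1/r$ in this last case and $1$ in the others. Let $b'$ count the pieces in the last case.

The argument for (2) bounds the relative second moment of the averaged term by
$$C\,N^{-|J|-|A|}\;r^{(a-2)\mathbf 1\{a>0\}-b-b'}.\tag{6}$$
The argument for (3) bounds each noise term by the terms (6) with $J\supseteq E_B$ and $A\supseteq B$. All of these have $a>0$.

Suppose $a>0$, and let $J$ contain $t$ whole strands. Every other strand whose inner edge lies in $J$ contributes to $b$, so $a-b\le t$. Then (6) is at most $Cr^{t-2}N^{-\max\{1,th\}}=o(r^{-2})$. If $a=0$ and $b+b'\ge2$, then (6) is at most $C/(Nr^2)$.

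It remains to treat $a=0$ and $b+b'\le1$. When $a=0$, every strand that meets $J$ or has an endpoint in $A$ contributes at least one to $b+b'$. Each vertex lies on two strands, so $A=\emptyset$. A non-empty $J$ must then be a proper initial segment of one strand, starting from its outer edge.

After division by the monomial, such a term involves only that segment. Its average over labellings depends only on the colours in the segment, and not on the strand or on $k$. Each possible colour set occurs on exactly $k$ strands. Let $\zeta$ be the sum of these averages over the colour sets. The terms total $k\zeta$, and (6) gives $\mathbb E\zeta^2\le C/(Nr)$. ∎

#### 4.2.2 Exact Recovery Analysis

**Theorem 4.6 (Exact estimator with non-zero means).** Suppose that every $|\mu_p|/\sigma_p$ is bounded away from zero and $r=o(N^{\lfloor(M-1)/2\rfloor})$. Then, without calibration,
$$\hat r_h=O_2^3\,/\,O_3^2\tag{7}$$
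is exact. Cyclic relabelling of the modes gives exact estimators of all the ranks.

*Proof.* By Lemma 4.5,
$$\frac{O_2^3}{O_3^2}=r_h\,\frac{(1+2\zeta+o_P(1/r))^3}{(1+3\zeta+o_P(1/r))^2}=r_h\big(1+O_P(\zeta^2)+o_P(1/r)\big).$$
Since $\zeta^2=O_P(1/(Nr))$, this is $r_h+o_P(1)$. ∎

## 5 THE ESTIMATION PIPELINE

No decomposition is computed at any stage.

1. **Difference.** Difference every mode. If the prior means are known to be non-zero, one may instead leave one mode undifferenced.
2. **Average.** Compute the statistics in (4) and (5), or the statistics $O_2$ and $O_3$.
3. **Round.** Evaluate (5) or (7) and round to the nearest integer.

Every statistic has degree at most eight, and direct summation takes $O(N^{4M})$ operations. This is at most the fourth power of the size of the tensor.

## 6 DISCUSSION

TR ranks can be counted exactly well past the point where the rank bounds on unfoldings say anything. How far depends on features that play no role in the topology of the model. Not knowing the noise level lowers the low-degree threshold from $N^{M/3}$ to $N^{3M/10}$. Non-zero means carry recovery beyond both when $M=5$ or $M\ge7$. For odd $M$, Theorem 4.6 applies whenever the number of parameters, of order $Nr^2$, is $o(N^M)$.

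Our lower bounds use centred Gaussian priors and Gaussian noise. They constrain methods that must handle all priors, and they do not show that Theorem 4.6 is optimal. For $M\ge4$ they concern low-degree polynomials, so they are evidence of computational hardness rather than a proof of it. Two small cases of Theorem 4.3 are not matched: order three without calibration, where the exponents are $6/7$ and $9/10$, and order four with unequal ranks. All results are asymptotic, and we have not studied finite-sample performance.

## A THEORETICAL DETAILS: PROOF OF THEOREM 3.4

### A.1 Preliminaries

Throughout, $M=3$ and $r/N\to\infty$. An unmarked matrix norm is the operator norm, and $G$ denotes an independent standard Gaussian tensor. By the triangle inequality and cyclic symmetry, it suffices to change $r_1$ from $r$ to $r+1$ while holding $r_2,r_3\in\{r,r+1\}$ fixed.

Let $\Theta=(\Theta_l)_{l\le N}$ be the third core. Splitting the trace according to the index $m$ of bond 1 gives components
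$$S^{(m)}_{ijl}=(r_2r_3)^{-1/2}\,(b^{(m)}_j)^\top\Theta_l\,a^{(m)}_i.$$
Here the $a_i^{(m)}\in\mathbb R^{r_3}$ and $b_j^{(m)}\in\mathbb R^{r_2}$ are independent standard Gaussian vectors. The components are i.i.d. given $\Theta$. Put $\varepsilon=1/(r+1)$ and $X_m=\sqrt\varepsilon\,(S^{(1)}+\dots+S^{(m)})$.

### A.2 One component looks like noise

**Lemma A.1.** For fixed $\sigma>0$,
$$\delta:=\operatorname{TV}\big((\Theta,\ \sqrt\varepsilon S^{(1)}+\sigma G),\ (\Theta,\ \sqrt{\sigma^2+\varepsilon}\,G)\big)\to0.$$

*Proof.* Divide the second coordinates by $\sqrt{\sigma^2+\varepsilon}$, so that the second law is standard Gaussian. Put $\theta=\varepsilon/(\sigma^2+\varepsilon)\asymp1/r$. Let $A$ and $B$ have columns $a_i^{(1)}/\sqrt{r_3}$ and $b_j^{(1)}/\sqrt{r_2}$. Set $V=A\otimes B$ and $E=V^\top V-I$. Given $(A,B)$, the first law consists of $N$ independent $\mathcal N(0,I+K)$ vectors, one for each $l$, where
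$$K=\begin{pmatrix}0&\sqrt\theta\,V\\ \sqrt\theta\,V^\top&\theta E\end{pmatrix}.$$

The event $\Omega=\{\|A\|,\|B\|\le2\}$ has probability tending to one. On it, $\|K\|=O(\sqrt\theta)$, and $K$ always has rank at most $2N^2$. Let $L$ be the conditional likelihood ratio, multiplied by $\mathbf 1_\Omega$ and averaged over $(A,B)$. Under the standard Gaussian law $\mathbb EL\to1$, so it suffices to show $\mathbb EL^2\le1+o(1)$.

With primes denoting an independent copy, Gaussian integration gives
$$\mathbb EL^2=\mathbb E\big[\mathbf 1_\Omega\mathbf 1_{\Omega'}\det(I-KK')^{-N/2}\big].$$
Let $R=V^\top V'=(A^\top A')\otimes(B^\top B')$. On $\Omega\cap\Omega'$, block multiplication gives
$$\operatorname{Tr}KK'=2\theta\operatorname{Tr}R+\theta^2\operatorname{Tr}EE',\qquad \operatorname{Tr}\big[(KK')^2\big]=2\theta^2\operatorname{Tr}R^2+O(N^2\theta^3).$$
The higher powers contribute $O(N^2\theta^3)$ in total to the log-determinant. Hence
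$$-\tfrac N2\log\det(I-KK')=N\theta\operatorname{Tr}R+\tfrac12N\theta^2\operatorname{Tr}R^2+\tfrac12N\theta^2\operatorname{Tr}EE'+O(N^3/r^3).\tag{8}$$

A Gaussian polynomial $T$ of degree at most two satisfies $\|T\|_{L^q}\le q\|T\|_{L^2}$. Therefore $\mathbb Ee^{4T}\to1$ uniformly as $\|T\|_{L^2}\to0$. Fix $(A,B)\in\Omega$. We split the main terms of (8) into four such polynomials.

1. The factors of $\operatorname{Tr}R=\operatorname{Tr}(A^\top A')\operatorname{Tr}(B^\top B')$ are independent centred Gaussians of variance $O(N/r)$. So $N\theta\operatorname{Tr}R$ has $L^2$ norm $O(N^2/r^2)$.
2. Condition on $B'$ with $\|B'\|\le2$, so that $|\operatorname{Tr}[(B^\top B')^2]|\le16N$. In standard Gaussian coordinates, $\operatorname{Tr}[(A^\top A')^2]$ is a quadratic form of rank at most $N^2$ and operator norm $O(1/r)$. Its mean is $\operatorname{Tr}(A^\top A)/r_3=O(N/r)$, so its $L^2$ norm is $O(N/r)$. Thus $N\theta^2\operatorname{Tr}R^2$ has conditional $L^2$ norm $O(N^3/r^3)$.
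3. Write $E'=(A'^\top A'-I)\otimes B'^\top B'+I\otimes(B'^\top B'-I)$. Under the same conditioning, the first part contributes $\operatorname{Tr}[H(A'^\top A'-I)]$ to $\operatorname{Tr}EE'$. Here $H$ is an $N\times N$ partial trace with $\|H\|=O(N)$. The $L^2$ norm is $O(\|H\|_F/\sqrt r)$, which becomes $O((N/r)^{5/2})$ after multiplication by $N\theta^2$.
4. The second part of $E'$ obeys the same bound, as a polynomial in $B'$.

All four bounds tend to zero uniformly. Hölder's inequality now gives $\mathbb EL^2\le1+o(1)$. ∎

### A.3 The distance of the whole ring from a Gaussian

Summing $\delta$ over $r$ components gives no useful total variation bound. It does give one in the Euclidean Wasserstein distance $\mathcal W_1$.

**Lemma A.2.** For fixed $\sigma>0$, we have $\mathcal W_1\big(X_r+\sigma G,\ \sqrt{\sigma^2+r\varepsilon}\,G\big)=o(r)$.

*Proof.* For $0\le m\le r$, let $T_m=X_m+\sqrt{\sigma^2+(r-m)\varepsilon}\,G$. The components are independent given $\Theta$, so Lemma A.1 implies $\operatorname{TV}(T_m,T_{m-1})\le\delta$.

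We claim that $\operatorname{Var}g(T_m)\le C$ for every 1-Lipschitz $g$. By the Gaussian Poincaré inequality, it suffices to bound the expected squared operator norm of the derivative of $X_m$ with respect to each core. That norm is $O(r^{-3/2})$ times
$$\Psi=\sup_{\|H\|_F=1}\Big\|\sum_{i,j}H_{ij}A_iB_j\Big\|_F.$$
Here $A_i,B_j$ denote the standard Gaussian matrices of the other two cores, which have at most $r+1$ rows and columns.

Put $\Lambda=\sup_{|x|=1}\|\sum_ix_iA_i\|$. Nets of the three unit spheres involved give $\mathbb E\Lambda^2\le C(r+N)$. Now fix the $A_i$ and $H$. Since $\sum_j\|\sum_iH_{ij}A_i\|^2\le\Lambda^2$, the norm defining $\Psi$ is a $\Lambda$-Lipschitz function of $(B_j)$ with mean at most $(r+1)\Lambda$. Gaussian concentration and a $\frac12$-net of at most $5^{N^2}$ matrices $H$ give
$$\mathbb E\Psi^2\le C(r^2+N^2)\,\mathbb E\Lambda^2\le Cr^3.$$
This proves the claim.

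Couple $T_m$ and $T_{m-1}$ so that they differ with probability at most $\delta$, and put $\Delta=g(T_m)-g(T_{m-1})$. Then
$$(\mathbb E\Delta)^2\le\delta\,\mathbb E\Delta^2\le\delta\big(4C+(\mathbb E\Delta)^2\big),$$
so $|\mathbb E\Delta|=O(\sqrt\delta)$. Summing over $m$ and using Kantorovich duality gives $\mathcal W_1(T_r,T_0)=O(r\sqrt\delta)=o(r)$. ∎

### A.4 Small changes in the noise level

Let $\gamma$ be a standard Gaussian measure and $(P_t)$ its Ornstein–Uhlenbeck semigroup. Thus $\nu P_t$ is the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,G$ for $X\sim\nu$. We use three standard facts (Bakry et al., 2014). Along the semigroup, the relative entropy with respect to $\gamma$ has derivative $-I$, where $I(f)=\int|\nabla f|^2/f\,d\gamma$. The quantity $I$ is non-increasing. Finally, $|\nabla P_sg|\le(2s)^{-1/2}\|g\|_\infty$.

**Lemma A.3.** In every dimension, for $t\ge t_0>0$ and $u>0$,
$$\operatorname{TV}(\nu P_t,\nu P_{t+u})\le C(t_0)\sqrt{u\,\mathcal W_1(\nu,\gamma)}.$$

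*Proof.* Take an optimal coupling $(X,X_0)$ of $\nu$ and $\gamma$, and fix $w>0$. Replace $X$ by $X_0$ whenever $|X-X_0|>w$. The resulting law $\tilde\nu$ satisfies $\operatorname{TV}(\nu,\tilde\nu)\le\mathcal W_1(\nu,\gamma)/w$.

Let $f_y$ be the density of $\tilde\nu P_y$ with respect to $\gamma$, and put $s=t_0/3$. Joint convexity of relative entropy, applied to the coupling, gives $\operatorname{KL}(\tilde\nu P_s\,\|\,\gamma)\le w^2/(4s)$. The first two facts then give $I(f_y)\le w^2/(4s^2)$ for $y\ge2s$. For $|g|\le1$ and $y\ge t_0$,
$$\Big|\frac d{dy}\int gf_y\,d\gamma\Big|=\Big|\int\nabla P_sg\cdot\nabla f_{y-s}\,d\gamma\Big|\le(2s)^{-1/2}\sqrt{I(f_{y-s})}\le C(t_0)\,w.$$
Hence $\operatorname{TV}(\nu P_t,\nu P_{t+u})\le2\mathcal W_1(\nu,\gamma)/w+C(t_0)\,uw$. Optimizing over $w$ completes the proof. ∎

### A.5 Completion of the proof

Let $X=X_r/\sqrt{r\varepsilon}$, the unit-variance ring with $r_1=r$. Let $\nu_\lambda$ be the law of $\sqrt\lambda\,X+\sqrt{1-\lambda}\,G$, so that $\nu_\lambda P_t=\nu_{\lambda e^{-2t}}$. Divide the observations by $\sqrt{1+\tau^2}$ and put $\lambda_1=1/(1+\tau^2)$.

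The model with $r_1=r$ becomes $\nu_{\lambda_1}$. Before rescaling, the model with $r_1=r+1$ is $X_{r+1}+\tau G$. By Lemma A.1 with $\sigma=\tau$, this is within total variation $o(1)$ of $X_r+\sqrt{\tau^2+\varepsilon}\,G$. Since $r\varepsilon=1-\varepsilon$, the latter becomes $\nu_{(1-\varepsilon)\lambda_1}$ after rescaling.

Now apply Lemma A.2 with $\sigma=\tau/2$. It gives $\mathcal W_1(\nu_{\lambda_0},\gamma)=o(r)$ for
$$\lambda_0=\frac{r\varepsilon}{r\varepsilon+\tau^2/4}\ge\frac1{1+\tau^2/2}.$$
Put $t=\frac12\log(\lambda_0/\lambda_1)$, which is bounded away from zero, and $u=-\frac12\log(1-\varepsilon)=O(1/r)$. Then $\nu_{\lambda_1}=\nu_{\lambda_0}P_t$ and $\nu_{(1-\varepsilon)\lambda_1}=\nu_{\lambda_0}P_{t+u}$. By Lemma A.3, their total variation distance is $O\big(\sqrt{o(r)/r}\big)=o(1)$. This proves Theorem 3.4. ∎
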